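# Universal Eigentasks and the Maximal Resolvable Expressive Capacity of Quantum Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolvable expressive capacity (REC) counts the functions of its input that a physical system can reproduce from $S$ measurement shots. Hu *et al.* expressed it through a system-specific noise spectrum and bounded it by the number of measurement outcomes, which is $2^L$ for $L$ qubits. We determine the best possible spectrum and the largest possible REC among all quantum systems of a given encoding bandwidth $\Omega$, with arbitrary size, dissipation and measurement. Prolate spheroidal functions serve as universal eigentasks. Up to polynomial factors, the least noise-to-signal ratio of each is the inverse square root of its concentration eigenvalue, and one sequence of circuits attains all these limits together. For $d$ inputs we obtain an explicit formula for the maximal REC, which has the correct order at every $S$ and is asymptotically exact as $S\to\infty$, uniformly in $\Omega\ge1$. The upper bound extends, up to a constant, to every input distribution and to polynomial readouts. For the circuits of Hu *et al.* it lowers the bound from $2^L$ to $(60+o(1))L$ at any subexponential shot number.

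## I. Introduction

A classical input reaches a quantum system through couplings that have finite strength and act for a finite time. The number of measurement outcomes, in contrast, doubles with every added qubit. When the system generates features for learning, it matters which of these two resources sets its expressive power.

Without noise, the capacity equals the number of linearly independent features [1]. Hu *et al.* [2] showed how sampling noise changes this count. For $K$ features, each averaged over $S$ shots, their main result is

$$
C_T=\sum_{k=0}^{K-1}\frac1{1+\beta_k^2/S}\le K. \tag{1}
$$

Here $\beta_k^2$ is the noise-to-signal ratio (NSR) of the $k$th *eigentask*, one of an orthonormal set of functions belonging to the system. Equation (1) evaluates the REC once the spectrum is known, but does not say which spectra can occur. Rapid growth of $\beta_k^2$ was observed in Ref. [2], and Hu and Gao [3] list the general behavior of the spectrum as an open problem.

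Several limits are known. The features of a circuit are Fourier sums whose frequencies are fixed by the encoding [4], and Schütte *et al.* used this to constrain the REC [5]. Counting frequencies ignores $S$, however, and for generic rotation angles the count is itself exponential in $L$. Ceilings on individual Fourier amplitudes are given in Ref. [6]. Polloreno argued that physical stochastic reservoirs have polynomial capacity, without fixing the polynomial [7]. Recent bounds use the singular values of the measured response [8] or a quadratic Holevo quantity [9], both of which must be computed for the system at hand.

Two lines of work outside machine learning are also close. The degrees of freedom of band-limited signals in additive noise are counted by prolate spheroidal functions [10,11]. In sub-Rayleigh imaging, mode sorting [12] resolves two eigentasks for each one that direct imaging resolves [13], which indicates that shot noise obeys a different count.

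We ask how large Eq. (1) can be when only the strength of the encoding is fixed, and we answer with matching upper and lower bounds. The upper bound is independent of $K$. The lower bound rests on a construction that turns an oscillating band-limited function into the difference of two nearly dark outcome probabilities, with no increase in bandwidth. Section II states the main results, Sec. III applies and extends them, and Sec. IV discusses their limits. The proofs are in the appendices.

## II. Theoretical Analysis

### A. Sampling noise and encoding bandwidth

Until Sec. III C, the input $\mathbf u$ is uniform on $[-1,1]^d$, and $\langle f,g\rangle=\mathbb E_{\mathbf u}[fg]$. A POVM $\{\hat M_k\}$ defines the features $x_k(\mathbf u)=\mathrm{Tr}\{\hat M_k\hat\rho(\mathbf u)\}$. Their empirical frequencies over $S$ shots form the vector $\bar{\mathbf X}$. As in Ref. [2], a normalized target $f$ has capacity

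$$
C[f]=1-\min_{\mathbf W}\mathbb E\big[(f-\mathbf W\cdot\bar{\mathbf X})^2\big],
$$

and $C_T$ is the sum of $C[f]$ over an orthonormal basis.

Let $D_k=\mathbb E_{\mathbf u}[x_k]$, discard outcomes with $D_k=0$, and define an operator on target functions by

$$
T=\sum_k\frac{|x_k\rangle\langle x_k|}{D_k}. \tag{2}
$$

Its nonzero eigenvalues are $\alpha_k=1/(1+\beta_k^2)$, and (Appendix B)

$$
C[f]=\langle f,\phi_S(T)f\rangle,\qquad \phi_S(\alpha)=\frac{S\alpha}{1+(S-1)\alpha}. \tag{3}
$$

Taking the trace gives Eq. (1).

A *circuit* starts from a fixed state of any finite dimension. It applies input-independent channels and gates $e^{-iu_j\hat H}$ in any order, and ends with any finite POVM. The width of a gate is the difference between the extreme eigenvalues of $\hat H$. The circuit has **bandwidth $\Omega$** if, for each $j$, the widths of the gates containing $u_j$ sum to at most $\Omega$.

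A *system of bandwidth $\Omega$* is one whose features are a pointwise limit of the features of such circuits. By the Trotter formula, this includes evolution under $\hat H_0+\sum_ju_j\hat H_j$ with input-independent dissipation. We take $\Omega\ge1$ and write $C_T^*(\Omega,S)$ for the supremum of $C_T$ over all these systems.

### B. Universal eigentasks

The prolate spheroidal functions $\psi_0,\psi_1,\dots$ are real, entire, and form an orthonormal basis for $d=1$ [10]. They satisfy

$$
\mathbb E_u\big[e^{i\Omega zu}\psi_n(u)\big]=i^n\mu_n\psi_n(z),\qquad \mu_n=\sqrt{\frac{\pi\lambda_n}{2\Omega}}, \tag{4}
$$

where $1>\lambda_0>\lambda_1>\dots>0$ are the concentration eigenvalues. Put

$$
R_n=n+\Omega,\qquad \gamma_n^+=(2R_n)^4\mu_n,\qquad \gamma_n^-=(5R_n)^{-12}\mu_n. \tag{5}
$$

For $\mathbf n\in\mathbb N_0^d$, let $\psi_{\mathbf n}(\mathbf u)=\prod_j\psi_{n_j}(u_j)$, $\gamma^\pm_{\mathbf n}=\prod_j\gamma^\pm_{n_j}$ and $f_{\mathbf n}=\langle f,\psi_{\mathbf n}\rangle$.

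**Result 1.** *Every system of bandwidth $\Omega$ satisfies, for every normalized $f$ and every $S$,*

$$
C[f]\le\sum_{\mathbf n}f_{\mathbf n}^2\,\phi_S(\gamma^+_{\mathbf n}). \tag{6}
$$

*There is one sequence of circuits of bandwidth $\Omega$, independent of $f$ and $S$, along which*

$$
\liminf C[f]\ge\sum_{\mathbf n}f_{\mathbf n}^2\,\phi_S(\gamma^-_{\mathbf n}). \tag{7}
$$

*With all lists in decreasing order, $\alpha_k$ is always at most the $k$th entry of $\{\gamma^+_{\mathbf n}\}$. Along this sequence, $\liminf\alpha_k$ is at least the $k$th entry of $\{\gamma^-_{\mathbf n}\}$.*

The two bounds are proved in Appendices C and D. They have the form of the eigentask expansion of Ref. [2], with the system-dependent eigentasks and NSR values replaced by universal ones.

### C. The maximal resolvable expressive capacity

Let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals as functions of the modulus, and write $a'=\sqrt{1-a^2}$. Define a rate function by $\mathcal I(\nu)=0$ for $0\le\nu\le2\Omega/\pi$, and beyond this point by

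$$
\nu=\frac{2\Omega}{\pi}\,\frac{\mathbf E(a)}a,\qquad 
\mathcal I(\nu)=\Omega\,\frac{\mathbf K(a')-\mathbf E(a')}a,\qquad 0<a\le1. \tag{8}
$$

Let $\mathcal N$ be the largest $\nu$ with $\mathcal I(\nu)\le\ln S$, let $\Lambda=\ln(3+\mathcal N)$, and set

$$
\mathcal V(\Omega,S)=\mathrm{vol}\Big\{\boldsymbol\nu\in[0,\infty)^d:\ \sum_j\mathcal I(\nu_j)\le\ln S\Big\}. \tag{9}
$$

For one input, $\mathcal V=\mathcal N$. Throughout, $A\ge1$ denotes a constant that depends only on $d$ and may change between occurrences.

**Result 2.** *For all $\Omega\ge1$ and $S\ge1$,*

$$
1-A\frac{\Lambda^2}{\mathcal N}-AS^{-1/3}\ \le\ \frac{C_T^*(\Omega,S)}{\mathcal V(\Omega,S)}\ \le\ 1+A\frac{\Lambda^2}{\mathcal N}. \tag{10}
$$

*The ratio always lies between $1/A$ and $A$, and it tends to $1$ as $S\to\infty$, uniformly in $\Omega$.*

The proof is in Appendix E. Expanding Eq. (8) at $a=1$ and $a=0$ gives, as $S\to\infty$,

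$$
C_T^*\sim\Big(\frac{2\Omega}\pi\Big)^d\quad(\ln S\ll\Omega),\qquad
C_T^*\sim\frac1{d!}\Big(\frac{\ln S}{\ln(\Omega^{-1}\ln S)}\Big)^d\quad(\ln S\gg\Omega). \tag{11}
$$

For $d=1$, Eq. (10) also determines the second term:

$$
C_T^*=\frac{2\Omega}\pi+\Big(\frac2{\pi^2}+o(1)\Big)\ln S\,\ln\frac{\Omega}{\ln S}\qquad(\ln\Omega\ll\ln S\ll\Omega). \tag{12}
$$

The optimal spectrum for $d=1$ follows from Result 1 and Eqs. (E1) and (E2):

$$
\inf_{\text{systems}}\ln(1+\beta_k^2)=\mathcal I(k+\tfrac12)+O\big(\ln(k+\Omega+1)\big). \tag{13}
$$

## III. Learning with Quantum Systems

### A. Circuit and Hamiltonian ansätze

The circuit ansatz of Ref. [2] repeats three times a block in which qubit $l$ is rotated by $\theta_l^Iu$, with $0\le\theta_l^I\le10\pi$. Its bandwidth is therefore at most $30\pi L$. Result 2 gives

$$
C_T\le(60+o(1))L\qquad\text{whenever }\ln S=o(L).
$$

This holds for every coupling, initial state, measurement and input-independent device noise. Reaching $C_T\ge2^{L-1}$ requires $S$ to be doubly exponential in $L$. These statements concern scaling: at the experimental size $L=6$, the bound $K=64$ is still the smaller one. The Hamiltonian ansatz of Ref. [2] is covered with $\Omega=2t\sum_l|h_l^I|$.

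### B. The role of dark outcomes

With additive noise of variance $1/S$, one counts the modes with $\lambda_n\gtrsim1/S$ [10,11]. Result 1 counts those with $\lambda_n\gtrsim1/S^2$. This is why the coefficient in Eq. (12) is twice the Landau–Widom coefficient $1/\pi^2$.

The gain requires outcomes that are dark on the input domain and bright outside it. Suppose $d=1$ and $x_k(u)\le bD_k$ for all real $u$ and all $k$. Equation (C1) below gives $|\langle\psi_n,x_k\rangle|\le bD_k\sqrt{10}R_n\mu_n$, as well as $\sum_k|\langle\psi_n,x_k\rangle|\le\sqrt{10}R_n\mu_n$. Hence

$$
\langle\psi_n,T\psi_n\rangle\le10\,bR_n^2\mu_n^2 .
$$

Such a system is limited by $\mu_n^2$ rather than $\mu_n$. The doubling found for small sources in Ref. [13] thus has a counterpart at every bandwidth, and Eq. (6) shows that the exponent cannot be improved further.

### C. Arbitrary input distributions and nonlinear readout

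The limit persists when the uniform distribution or the linear readout is given up (Appendix F).

**Result 3.** *Consider any system of bandwidth $\Omega$.*

*(a) For every input distribution on $[-1,1]^d$, $C_T\le A\mathcal V$. If $\Omega\to\infty$ and $\ln S=o(\Omega)$, then $C_T\le(1+o(1))(2\Omega/\pi)^d$, uniformly over distributions.*

*(b) For uniform inputs, allow the readout to be any polynomial of degree at most $m$ in $\bar{\mathbf X}$. The total capacity is then at most $m^d\mathcal V(1+A\Lambda^2/\mathcal N)$. For fixed $m$, this bound is asymptotically attained when $S\to\infty$ with $\ln S=o(\Omega)$.*

Part (a) covers any classical preprocessing of the data into $[-1,1]^d$, because $C_T$ depends only on the distribution of the encoded values.

## IV. Discussion

We have maximized the REC formula of Ref. [2] over all quantum systems of a given encoding bandwidth. At large bandwidth, a fixed number of shots suffices to resolve any fixed fraction, less than one, of $(2\Omega/\pi)^d$ functions. Exceeding that number by a fixed factor takes exponentially many shots in $\Omega$, however many qubits are available. Exponential capacity at a polynomial shot cost therefore needs a growing number of inputs or an exponentially strong encoding.

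Some questions remain open. The powers of $R_n$ in Eq. (5) are not optimized. We determine $C_T^*$ only up to a constant when $S$ is bounded, and the same is true of the optimum over input distributions when $\ln S\gtrsim\Omega$. The circuits behind Eq. (7) are explicit, but we do not claim that they are short or that they tolerate dark counts.

## Appendix A: Table of main notation

| Symbol | Meaning |
|---|---|
| $\Omega,\ d,\ S$ | bandwidth, number of inputs, number of shots |
| $T,\ \phi_S$ | capacity operator and shot filter, Eqs. (2) and (3) |
| $\psi_n,\ \mu_n,\ R_n,\ \gamma_n^\pm$ | prolate data, Eqs. (4) and (5) |
| $w_n$ | $1/[(n+1)(n+2)]$, so that $\sum_nw_n=1$ and $w_n\ge1/(2R_n^2)$ |
| $w_{\mathbf n}$ | $\prod_jw_{n_j}$ |
| $\Gamma^\pm$ | operators with $\Gamma^\pm\psi_{\mathbf n}=\gamma^\pm_{\mathbf n}\psi_{\mathbf n}$ |
| $\lVert\cdot\rVert_\infty$ | supremum on the input domain |

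## Appendix B: Preliminaries

### 1. The capacity operator

Let $\mathbf G=\mathbb E_{\mathbf u}[\mathbf x\mathbf x^T]$ and $\mathbf D=\mathrm{diag}(D_k)$. Multinomial sampling has mean single-shot covariance $\mathbf V=\mathbf D-\mathbf G$, and the $\beta_k^2$ solve $\mathbf V\mathbf r=\beta^2\mathbf G\mathbf r$ [2].

Define $\mathsf X\mathbf c=\sum_kc_kx_k/\sqrt{D_k}$. Then $T=\mathsf X\mathsf X^*$ and $\mathsf X^*\mathsf X=\mathbf D^{-1/2}\mathbf G\mathbf D^{-1/2}$, which identifies the eigenvalues $\alpha_k$. Since $\mathbb E[\bar{\mathbf X}\bar{\mathbf X}^T]=\mathbf G+\mathbf V/S$, least squares gives

$$
C[f]=\big\langle\mathsf X^*f,\ S\,[1+(S-1)\mathsf X^*\mathsf X]^{-1}\mathsf X^*f\big\rangle=\langle f,\phi_S(T)f\rangle .
$$

We have $\phi_1(\alpha)=\alpha$, and for $S>1$,

$$
\phi_S(\alpha)=\frac S{S-1}\Big(1-\frac1{1+(S-1)\alpha}\Big).
$$

So $\phi_S$ is order preserving and norm continuous on positive operators.

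### 2. Estimates for prolate functions

Write $\psi=\psi_n$ and $R=R_n$. We use the classical facts [10,14] that $\psi$ is even or odd and solves

$$
\big((1-z^2)\psi'\big)'+(\chi-\Omega^2z^2)\psi=0,\qquad 0\le\chi\le n(n+1)+\Omega^2\le R^2.
$$

**Lemma 1.**

(i) $\|\psi\|_\infty\le\sqrt6R$ and $\mathbb E_u[\psi'^2]\le4R^4$.

(ii) $|\psi(z)|\le2\sqrt6R$ for complex $z$ within distance $1/(10R^2)$ of $[-1,1]$.

(iii) For every real $x$, the interval $[x-15R,x+15R]$ contains an interval of length $2/\Omega$ on which $\psi>0$, and another on which $\psi<0$.

*Proof.* Integrating the equation along a segment gives

$$
\psi'(z)=\frac1{1-z^2}\int_z^1(\chi-\Omega^2t^2)\psi(t)\,dt. \tag{B1}
$$

(i) For $0\le z<1$, Eq. (B1) yields $|\psi'(z)|\le R^2(1-z)^{-1}\int_z^1|\psi|$. Hardy's inequality and parity give $\mathbb E_u[\psi'^2]\le4R^4$. The same estimate gives $\|\psi'\|_\infty\le R^2\|\psi\|_\infty$. Thus $|\psi|\ge(1-R^2s)\|\psi\|_\infty$ at distance $s$ from a maximum point. Integrating over $0\le s\le R^{-2}$ on one side of that point gives $1\ge\|\psi\|_\infty^2/(6R^2)$.

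(ii) Let $U$ be the stated neighborhood, which is convex. On $U$ we have $|\chi-\Omega^2t^2|\le5R^2$. Equation (B1) for $\mathrm{Re}\,z\ge0$, together with parity, gives $\max_U|\psi'|\le5R^2\max_U|\psi|$. Hence $\max_U|\psi|\le\|\psi\|_\infty+\frac12\max_U|\psi|$.

(iii) For $t\ge3R$, the function $\varphi=\sqrt{t^2-1}\,\psi$ solves $\varphi''+Q\varphi=0$ with

$$
Q=\Omega^2+\frac{\Omega^2-\chi}{t^2-1}+\frac1{(t^2-1)^2}\in\big[\tfrac34\Omega^2,\tfrac54\Omega^2\big].
$$

Its zeros there are simple. By Sturm comparison they are more than $2/\Omega$ apart, and every open interval of length $4/\Omega$ in this range contains one. For $x\ge0$, the interval $[x+3R,\ x+3R+12/\Omega]$ therefore contains three consecutive zeros, which bound one interval of each sign. Parity covers $x<0$. ∎

## Appendix C: Derivation of the upper bound

Extend $\psi_n$ from $[-1,1]$ by reflection at $\pm1$ to a continuous function of period 4, with Fourier series $\sum_lc_{nl}e^{i\pi ls/2}$. Parseval's identity and Lemma 1(i) give

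$$
\sum_l\Big[1+\Big(\frac{\pi l}{4R_n^2}\Big)^2\Big]|c_{nl}|^2\le2 .
$$

The reciprocals of the brackets sum to at most $1+4R_n^2$. By Cauchy–Schwarz, $\sum_l|c_{nl}|\le\sqrt{10}R_n$.

For $|\xi|\le\Omega$, Eq. (4) now reads

$$
\mathbb E_u[\psi_ne^{i\xi u}]=i^n\mu_n\sum_lc_{nl}\,e^{i\xi\pi l/(2\Omega)}.
$$

Expanding each gate of a circuit in its eigenbasis shows that any linear combination $g$ of its features is a finite sum of terms $e^{i\boldsymbol\xi\cdot\mathbf u}$ with $\boldsymbol\xi\in[-\Omega,\Omega]^d$ [4]. Apply the last identity in each coordinate. It expresses $\langle\psi_{\mathbf n},g\rangle$ as a weighted sum of the values $g(\pi\mathbf l/2\Omega)$, $\mathbf l\in\mathbb Z^d$, and so

$$
|\langle\psi_{\mathbf n},g\rangle|\le\sup_{\mathbb R^d}|g|\ \prod_j\sqrt{10}\,R_{n_j}\mu_{n_j}. \tag{C1}
$$

The weighted-sum identity, and hence Eq. (C1), passes to limits of circuits by dominated convergence.

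Take $g=\sum_k\mathrm{sgn}\langle\psi_{\mathbf n},x_k\rangle\,x_k$. The features form a probability vector at every real input, so $|g|\le1$ on $\mathbb R^d$. With Lemma 1(i), this gives

$$
\|\psi_{\mathbf n}\|_\infty\sum_k|\langle\psi_{\mathbf n},x_k\rangle|\le\prod_j8R_{n_j}^2\mu_{n_j}\le w_{\mathbf n}\gamma^+_{\mathbf n}. \tag{C2}
$$

Since $x_k\ge0$, we also have $|\langle\psi_{\mathbf n},x_k\rangle|\le\|\psi_{\mathbf n}\|_\infty D_k$. Therefore $\langle\psi_{\mathbf n},T\psi_{\mathbf n}\rangle\le w_{\mathbf n}\gamma^+_{\mathbf n}$, and for any $f$,

$$
\|T^{1/2}f\|\le\sum_{\mathbf n}|f_{\mathbf n}|\sqrt{w_{\mathbf n}\gamma^+_{\mathbf n}}\le\Big(\sum_{\mathbf n}f_{\mathbf n}^2\gamma^+_{\mathbf n}\Big)^{1/2}.
$$

Thus $T\le\Gamma^+$. Equation (6) follows from the monotonicity of $\phi_S$, and the bound on $\alpha_k$ follows from the min-max principle. ∎

## Appendix D: Construction of the optimal circuits

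### 1. A majorant of the same bandwidth

We multiply an entire function by a meromorphic function that has the same sign on the real line. The idea is in the spirit of Beurling's interpolating majorants [15].

**Lemma 2.** Let $g\not\equiv0$ be entire and real on $\mathbb R$, with $|g(z)|\le e^{\Omega|\mathrm{Im}z|}$. There is an entire function $h$ with $|h(z)|\le\pi e\Omega\,e^{\Omega|\mathrm{Im}z|}$ such that, for real $x$,

$$
h(x)=|g(x)|\int_{\{t:\,g(t)g(x)<0\}}\frac{dt}{(t-x)^2}\qquad\text{if }g(x)\ne0, \tag{D1}
$$

$$
0\le h(x)\le\frac\pi r\max_{|z-x|=r}|g(z)|\qquad\text{for every }r>0. \tag{D2}
$$

*Proof.* For nonreal $z$, put

$$
F(z)=-\frac12\int_{\mathbb R}\frac{\mathrm{sgn}\,g(t)}{(t-z)^2}\,dt,\qquad\text{so that}\qquad|F(z)|\le\frac\pi{2|\mathrm{Im}z|}.
$$

The integral over a bounded open interval is a rational function of $z$. Its poles are simple and lie at the endpoints and at the sign changes of $g$. The integral over the complement is holomorphic across that interval. Hence $F$ is meromorphic on $\mathbb C$, with simple poles only at sign changes of $g$, and $h=gF$ is entire.

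Because $\int_{\mathbb R}(t-z)^{-2}dt=0$, we may replace $\mathrm{sgn}\,g(t)$ by $\mathrm{sgn}\,g(t)-\mathrm{sgn}\,g(x)$. Letting $z\to x$ gives Eq. (D1), and $h\ge0$ on $\mathbb R$ by continuity.

On the circle $|z-x|=r$ we have $|1-(z-x)^2/r^2|=2|\mathrm{Im}z|/r$. By the maximum principle,

$$
\Big|h(z)\Big(1-\frac{(z-x)^2}{r^2}\Big)\Big|\le\frac\pi r\max_{|\zeta-x|=r}|g(\zeta)|\qquad(|z-x|\le r).
$$

Taking $z=x$ gives Eq. (D2). Taking $r=1/\Omega$ and $z=x+iy$ gives $|h(z)|\le\pi e\Omega$ for $|y|\le1/\Omega$. For larger $|y|$, the growth bound follows from the bound on $F$. ∎

### 2. Realization by a circuit

The next step combines Levitan's periodization with the layer-stripping argument of quantum signal processing [16].

**Lemma 3.** Let $v_1,\dots,v_J$ be entire and bounded by a constant times $e^{\Omega|\mathrm{Im}z|}$. Suppose that on $\mathbb R$ they are nonnegative with sum at most 1. Then features of a circuit of bandwidth $\Omega$ approximate all of them, uniformly on $[-1,1]$, to any accuracy.

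*Proof.* For an integer $q\ge1$, put $\omega=\Omega/q$ and $s(u)=[\sin(\omega u/2)/(\omega u/2)]^2$. Then $\sum_ls(u+2\pi l/\omega)=1$. Define

$$
x_k(u)=\sum_{l\in\mathbb Z}(sv_k)(u+2\pi l/\omega),\qquad x_0=1-\sum_{k=1}^Jx_k.
$$

All these functions are nonnegative. For $k\ge1$ we have $|x_k-v_k|\le1-s$, which tends to zero uniformly on $[-1,1]$ as $q\to\infty$.

The function $sv_k$ is integrable and has exponential type at most $(q+1)\omega$. By the Paley–Wiener theorem, its continuous Fourier transform vanishes for $|\xi|\ge(q+1)\omega$. Thus each $x_k$ is a trigonometric polynomial of degree at most $q$ in $\omega u$. The Fejér–Riesz theorem gives $x_k=|P_k(e^{i\omega u})|^2$ with $\deg P_k\le q$.

The vector $P(z)=(P_0,\dots,P_J)=\sum_{l=0}^qp_lz^l$ has norm one on the unit circle, which forces $p_0\perp p_q$. Let $\Pi$ project onto the span of $p_q$. Then $(z^{-1}\Pi+1-\Pi)P(z)$ is a polynomial of degree at most $q-1$ with norm one on the circle. By induction,

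$$
P(e^{i\omega u})=e^{i\omega u\Pi_q}\cdots e^{i\omega u\Pi_1}|\Phi\rangle
$$

for projectors $\Pi_l$ and a fixed state $|\Phi\rangle$. The total width is at most $q\omega=\Omega$, and a basis measurement yields the $x_k$. ∎

### 3. Proof of Eq. (7)

First let $d=1$. By Eq. (4), $g_n=\mu_n\psi_n$ satisfies the hypothesis of Lemma 2. Let $h_n$ be the resulting function. Equation (D1) and Lemma 1(iii) give, on all of $\mathbb R$,

$$
h_n\ge\kappa_n|g_n|,\qquad\kappa_n=\frac1{113R_n^3}.
$$

Equation (D2) with $r=1/(10R_n^2)$ and Lemma 1(ii) give $h_n\le154R_n^3\mu_n$ on $[-1,1]$. Define two dark outcomes for each $n$:

$$
v_{n,\pm}=\frac{w_n}{2\pi e\Omega}\,(h_n\pm\kappa_ng_n).
$$

They are nonnegative on $\mathbb R$, and their sum over all $n$ and both signs is at most $\sum_nw_n=1$. Each is entire and is positive somewhere on $\mathbb R$, so each has positive mean.

By Cauchy–Schwarz,

$$
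\sum_\pm\frac{\langle f,v_{n,\pm}\rangle^2}{\mathbb E_u[v_{n,\pm}]}
\ge\frac{\langle f,v_{n,+}-v_{n,-}\rangle^2}{\mathbb E_u[v_{n,+}+v_{n,-}]}
=\frac{w_n\kappa_n^2\mu_n^2}{\pi e\Omega\,\mathbb E_u[h_n]}f_n^2\ge\gamma_n^-f_n^2 .
$$

The last step uses $\Omega\le R_n$ and $2\cdot113^2\cdot154\,\pi e<5^{12}$. Consequently,

$$
T_0:=\sum_{n,\pm}\frac{|v_{n,\pm}\rangle\langle v_{n,\pm}|}{\mathbb E_u[v_{n,\pm}]}\ge\Gamma^- .
$$

The series converges in norm, because each term has norm at most $w_n$.

Apply Lemma 3 to the first $J$ pairs, with accuracy increasing sufficiently fast in $J$. This gives circuits with $T_J\ge\tilde T_J\ge0$ and $\tilde T_J\to T_0$ in norm, where $\tilde T_J$ omits the leftover outcome.

For general $d$, run one copy of the circuit for each coordinate. Its operator satisfies

$$
T_J^{\otimes d}\ge\tilde T_J^{\otimes d}\to T_0^{\otimes d}\ge\Gamma^- .
$$

The monotonicity and continuity of $\phi_S$ give Eq. (7). The min-max principle gives the claim about $\alpha_k$. ∎

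## Appendix E: Counting the resolvable eigentasks

### 1. The rate function

Differentiating Eq. (8) gives $\mathcal I'(\nu)=\frac\pi2\mathbf K(a')/\mathbf K(a)$. This increases with $\nu$, so $\mathcal I$ is convex. With the bandwidth as a subscript,

$$
\mathcal I_\Omega(\nu)=\Omega\,\mathcal I_1(\nu/\Omega)\le\mathcal I_1(\nu).
$$

Hence $\mathcal N\to\infty$ as $S\to\infty$, uniformly in $\Omega$.

For $\nu\ge2\Omega/\pi+1$, the inequalities $\mathbf E(a)\le1+a'$ and $a\ge1-a'$ force $a'\ge1/(3\Omega)$. Since $\mathbf K(a)\le\frac\pi2+\ln(1/a')$ and $\mathbf K(a')\ge\frac\pi2$, we obtain

$$
\mathcal I(\nu+y)\ge\mathcal I(\nu)+\frac y{A\ln(2+\Omega)}-1\qquad(\nu\ge2\Omega/\pi,\ y\ge0). \tag{E1}
$$

We may replace $\ln(2+\Omega)$ by $\Lambda$, because $\Omega\le\pi\mathcal N/2$.

We use the following theorem of Bonami and Karoui [14]. For $\Omega\ge1$ and $n\ge n_0=\max(3,\lceil2\Omega/\pi\rceil)$,

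$$
\ln\lambda_n=-\frac{\pi^2\nu}2\int_a^1\frac{dt}{t\,\mathbf E(t)^2}+O(\ln n),
$$

where $\nu=n+\frac12$, $a/\mathbf E(a)=2\Omega/(\pi\nu)$, and the implied constant is absolute.

Differentiation and Legendre's relation show that the integral equals $\frac2\pi[\mathbf K(a')-\mathbf E(a')]/\mathbf E(a)$. The main term is therefore $-2\mathcal I(\nu)$. For $n<n_0$ we use $\lambda_{n_0}\le\lambda_n\le1$ and $\mathcal I(n_0+\frac12)=O(1)$. It follows that, for all $n\ge0$,

$$
\big|\ln\gamma_n^\pm+\mathcal I(n+\tfrac12)\big|\le A\ln(2R_n). \tag{E2}
$$

### 2. Upper bound in Eq. (10)

Put $\mathcal J(\boldsymbol\nu)=\sum_j\mathcal I(\nu_j)$, and let $B$ be the set in Eq. (9). It is convex and closed under decreasing coordinates. It lies in $[0,\mathcal N]^d$ and contains both $[0,\mathcal N/d]^d$ and $[0,2\Omega/\pi]^d$.

Call $\inf\{t>0:\boldsymbol\nu\in tB\}$ the gauge of $\boldsymbol\nu$. A point of gauge 1 has $\mathcal J=\ln S$, and its largest coordinate is at least $\max(\mathcal N/d,2\Omega/\pi)$. By Eq. (E1), a point of gauge $t\ge1$ satisfies

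$$
\mathcal J\ge\ln S+\frac{(t-1)\mathcal N}{A\Lambda}-1. \tag{E3}
$$

Let $t_{\mathbf n}$ be the gauge of $\mathbf n+(\frac12,\dots,\frac12)$. The unit cube lies in $(d/\mathcal N)B$, so comparing volumes gives

$$
(t-d/\mathcal N)_+^d\,\mathcal V\le\#\{\mathbf n:t_{\mathbf n}\le t\}\le(t+d/\mathcal N)^d\,\mathcal V. \tag{E4}
$$

Equation (6) implies $C_T\le\sum_{\mathbf n}\min(1,S\gamma^+_{\mathbf n})$. Put $\epsilon=A_1\Lambda^2/\mathcal N$, where $A_1$ is a large constant depending only on $d$. Group the indices with $t_{\mathbf n}>1+\epsilon$ by $l=\lfloor(t_{\mathbf n}-1)\mathcal N\rfloor$. Each group has at most $(3+\mathcal N+l)^d$ members. By Eqs. (E2) and (E3), these indices contribute at most

$$
A\sum_{l\ge A_1\Lambda^2-1}(3+\mathcal N+l)^Ae^{-l/(A\Lambda)}\le1
$$

when $A_1$ is large enough. Hence $C_T\le(1+\epsilon+d/\mathcal N)^d\,\mathcal V+1$. This proves the upper bound, since $\Lambda^2/\mathcal N$ is bounded and $\mathcal V\ge(\mathcal N/d)^d$.

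### 3. A phase measurement

Let $q=\lfloor\Omega/\pi\rfloor$, and prepare the state $(q+1)^{-1/2}\sum_{l=0}^qe^{i\pi lu}|l\rangle$, which has bandwidth $\Omega$. Use the standard phase POVM

$$
\hat M_k=\frac{|e_k\rangle\langle e_k|}{2q+1},\qquad|e_k\rangle=\sum_{l=0}^qe^{2\pi ikl/(2q+1)}|l\rangle,\qquad0\le k\le2q.
$$

The features are

$$
x_k(u)=\frac1{2q+1}\sum_{|l|\le q}b_l\,e^{il(\pi u-2\pi k/(2q+1))},\qquad b_l=1-\frac{|l|}{q+1}. \tag{E5}
$$

The operator $T$ has eigenfunctions $e^{i\pi lu}$ with eigenvalues $b_l^2$. Take one copy for each coordinate. Using $1-\phi_S(\alpha)\le(S\alpha)^{-1/3}$ and $\sum_lb_l^{-2/3}\le6(q+1)$, we find

$$
C_T\ge(2q+1)^d-[6(q+1)]^dS^{-1/3}\ge\Big(\frac{2\Omega}\pi\Big)^d\Big(1-\frac A\Omega-AS^{-1/3}\Big). \tag{E6}
$$

For every $S$ we also have

$$
C_T\ge\Big(\sum_lb_l^2\Big)^d\ge\Big(\frac{2\Omega}{3\pi}\Big)^d. \tag{E7}
$$

### 4. Lower bound in Eq. (10)

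We may assume $\epsilon\le\frac12$, since otherwise the bound is trivial for large $A$.

If $(1-\epsilon)\mathcal N\le2\Omega/\pi$, then $(2\Omega/\pi)^d\ge(1-\epsilon)^d\mathcal V$ and $1/\Omega\le A/\mathcal N$. Equation (E6) then suffices.

Otherwise, we claim that

$$
\mathcal J\le\ln S-\frac{\epsilon\mathcal N}{A\Lambda}+1\qquad\text{on }(1-\epsilon)B.
$$

The right side is nonnegative, by Eq. (E1) applied between $(1-\epsilon)\mathcal N$ and $\mathcal N$. By monotonicity it is enough to check the points $(1-\epsilon)\boldsymbol\nu$ with $\boldsymbol\nu$ of gauge 1. If the largest coordinate of such a point is below $2\Omega/\pi$, then $\mathcal J=0$ there. If not, apply Eq. (E1) to that coordinate, which has decreased by at least $\epsilon\mathcal N/d$. This proves the claim.

For large $A_1$, Eq. (E2) now gives $S\gamma^-_{\mathbf n}\ge\mathcal N$ whenever $t_{\mathbf n}\le1-\epsilon$. For these indices $\phi_S(\gamma^-_{\mathbf n})\ge1-1/\mathcal N$. Equations (7) and (E4) yield

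$$
C_T^*\ge(1-1/\mathcal N)(1-\epsilon-d/\mathcal N)_+^d\,\mathcal V,
$$

which completes the proof of Eq. (10).

Finally, the left side of Eq. (10) is at least $\frac12$ once $S$ exceeds a constant $S_0(d)$. For $S\le S_0$ we have $\mathcal V\le A\Omega^d$, and Eq. (E7) applies. So $C_T^*\ge\mathcal V/A$ for all $S$. ∎

## Appendix F: Extensions

### 1. Arbitrary input distributions

Keep $\langle\cdot,\cdot\rangle$ for the uniform distribution, and write $\mathbb E_p$ for the actual one. The features are continuous, because by Bernstein's inequality they are limits of uniformly Lipschitz functions. By Eq. (C2), the expansion $x_k=\sum_{\mathbf n}\langle\psi_{\mathbf n},x_k\rangle\psi_{\mathbf n}$ converges uniformly on the cube. The matrix $\mathbf D^{-1}\mathbf G$ formed with $p$ therefore equals $YZ$, where

$$
Y_{k\mathbf n}=\frac{\mathbb E_p[x_k\psi_{\mathbf n}]}{\mathbb E_p[x_k]}\,\frac{\sqrt{w_{\mathbf n}}}{\|\psi_{\mathbf n}\|_\infty},\qquad
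Z_{\mathbf nk}=\frac{\|\psi_{\mathbf n}\|_\infty\langle\psi_{\mathbf n},x_k\rangle}{\sqrt{w_{\mathbf n}}}.
$$

We have $|Y_{k\mathbf n}|\le\sqrt{w_{\mathbf n}}$, so Eq. (C2) gives $|(ZY)_{\mathbf{nn}'}|\le\gamma^+_{\mathbf n}\sqrt{w_{\mathbf n}w_{\mathbf n'}}$. Thus $ZY$ is $\mathrm{diag}(\gamma^+_{\mathbf n})$ times a contraction on $\ell^2$. Its nonzero eigenvalues are those of $YZ$, namely the $\alpha_k$.

Weyl's inequality [17] states that the eigenvalues $z_k$ and singular values $s_k$ of a compact operator satisfy $\sum|z_k|^\theta\le\sum s_k^\theta$ for $\theta>0$. Since $\phi_S(\alpha_k)\le\min(1,S\alpha_k)$, we obtain

$$
C_T\le\sum_{\mathbf n}(S\gamma^+_{\mathbf n})^\theta\qquad(0<\theta\le1). \tag{F1}
$$

Choose $\theta=1/(\ln S+\Lambda)$. At gauge $t\ge1$, convexity gives $\mathcal J\ge t\ln S$, and Eq. (E3) gives $\mathcal J\ge(t-1)\Lambda/A-1$. Hence $\theta\mathcal J\ge(t-1)/A-1$. By Eq. (E2), each term of Eq. (F1) is at most $A(1+t_{\mathbf n})^Ae^{-t_{\mathbf n}/A}$. Summing with Eq. (E4) gives $C_T\le A\mathcal V$.

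If $\Omega\to\infty$ and $\ln S=o(\Omega)$, choose instead $\theta=[\Omega(\ln S+\Lambda)]^{-1/2}$. Then $\theta(\ln S+\Lambda)\to0$ and $\theta\Omega\to\infty$. Fix $\eta>0$ and write $\nu=\max_j(n_j+\frac12)$.

The terms with $\nu\le(1+\eta)2\Omega/\pi$ are each at most $1+o(1)$. For the others, convexity gives $\mathcal I(\nu)\ge c_\eta\nu$, with $c_\eta>0$ independent of $\Omega$. Each of these is eventually at most $e^{-\theta c_\eta\nu/2}$, so they sum to $o(\Omega^d)$. Letting $\eta\to0$ proves Result 3(a). ∎

### 2. Polynomial readouts

We may assume $m\le S$, since every function of the $S$-shot histogram is a polynomial of degree at most $S$.

A polynomial of degree at most $m$ in $\bar{\mathbf X}$ is symmetric in the shots and is a sum of terms involving at most $m$ shots each. It is therefore a U-statistic [18]: the average of a symmetric function $W$ of $m$ outcomes over all $m$-subsets of the shots.

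Condition on $\mathbf u$. The covariance of two terms in this average is the variance of the conditional mean of $W$ given their shared shots, so it is nonnegative. The readout thus has the same mean as $W$, and its variance is at least $\binom Sm^{-1}\mathrm{Var}\,W\ge S^{-m}\,\mathrm{Var}\,W$.

Its mean squared error is therefore at least that of the linear readout $W$ on $m$ parallel copies of the system, sampled $S^m$ times. Those copies have bandwidth $m\Omega$, so the total capacity is at most $C_T^*(m\Omega,S^m)$. By the scaling of $\mathcal I$,

$$
\mathcal N(m\Omega,S^m)=m\,\mathcal N(\Omega,S),\qquad\mathcal V(m\Omega,S^m)=m^d\,\mathcal V(\Omega,S).
$$

Equation (10) now gives the upper bound.

For attainment, use $d$ copies of the phase measurement, and put $q'=\lfloor(1-\eta)q\rfloor$. By Eq. (E5), every mode $e^{i\pi\mathbf l\cdot\mathbf u}$ with $\max_j|l_j|\le q'$ has an unbiased single-shot estimator bounded by $\eta^{-d}$.

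Multiplying such estimators over $m$ distinct shots reaches every mode with $\max_j|l_j|\le mq'$. Averaging over disjoint blocks of shots reduces the variance to at most $\eta^{-2dm}/\lfloor S/m\rfloor$. Symmetrizing over the shots does not increase the variance, and it produces a polynomial of degree at most $m$ in $\bar{\mathbf X}$.

Taking real and imaginary parts, the total capacity is at least $(1-o(1))(2mq'+1)^d$. Letting $\eta\to0$ gives $(1-o(1))(2m\Omega/\pi)^d$, which proves Result 3(b). ∎
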